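\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\bar{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\I}{\mathbf I}
\newcommand{\bG}{\mathbf G}
\newcommand{\bff}{\mathbf f}
\newcommand{\mm}{\mathfrak m}
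\newcommand{\dd}{\mathsf d}
\newcommand{\eps}{\varepsilon}
\newcommand{\nl}[1]{\|#1\|_2}
\newcommand{\nh}[1]{\|#1\|_{\cH}}
\newcommand{\ns}[1]{\|#1\|_{\cS}}
\newcommand{\hs}[1]{\|#1\|_{\rm HS}}

\title{Exact Regret Constants and Intermediate Regret Rates\\ in Learning of Propagator Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent repeatedly liquidates a risky asset using a price predicting signal, and knows neither the temporary impact coefficient nor the propagator. For this problem Neuman and Zhang bounded the regret after $N$ episodes by a term of order $N^{3/4}$ or larger, depending on the regularity of the propagator. We show that the decisive feature is instead the way in which the optimal strategy starts trading. A single algorithm satisfies an instance-dependent bound on the expected regret for every square integrable propagator. The bound is always $O(\sqrt N)$, and it is $O(N^{1/2-1/(4\beta)})$ when the optimal speed starts like $t^\beta$ with $\beta>1/2$. Matching local minimax lower bounds show that every number in $(0,1/2)$ is the regret exponent of some instance. When the noise is Brownian and the optimal initial speed is not almost surely zero, we determine the optimal regret up to a factor $1+o(1)$. It equals $c\log N$, where $c$ is given by an explicit Hilbert--Schmidt norm.
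\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 62L05, 62G20, 91G80, 93E35
\item[JEL Classification:] C14, C61, G11
\item[Keywords:] optimal liquidation, propagator models, predictive signals, deconvolution, regret analysis, local minimax bounds
\end{description}

\tableofcontents

\section{Introduction}

A large order moves the price against the trader who submits it, and part of this displacement outlives the order. Propagator models \cite{BGPW,Gat} describe the effect by convolving past trades with a decay kernel. A trader who sells at speed $u$ receives the price
\begin{equation}\label{eq:price}
S_t=A_t+M_t-\lambda u_t-\int_0^tG(t-s)u_s\,ds ,
\end{equation}
where $A$ is an observed signal, $M$ is martingale noise, $\lambda$ is the temporary impact coefficient and $G$ is the propagator. A constant $G$ gives the Almgren--Chriss model \cite{AC}. For known $(\lambda,G)$, the liquidation problem was solved by Abi Jaber and Neuman \cite{AJN}.

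In practice $(\lambda,G)$ has to be learned. Park and Van Roy \cite{PVR} obtained regret of order $\log^2N$ in a discrete-time model with finitely many unknown coefficients. Logarithmic and square-root bounds for parametric episodic control appear in \cite{BGHZ,STZ}, and offline estimation of discrete-time propagators is treated in \cite{NSZ,HNT}. The closest work to ours is that of Neuman and Zhang \cite{NZ}, who introduced the non-parametric episodic problem studied here. Their main result \cite[Theorem 2.19 and Corollary 2.21]{NZ} bounds the regret, up to logarithms, by $N^{3/4}$ for kernels in $H^1$, and by $N^{(3-2\alpha)/(4-4\alpha)}$ for kernels with a singularity $t^{-\alpha}$ of known order $\alpha<1/2$. It comes with no lower bound on the regret.

The goal of this paper is to find the actual cost of learning, instance by instance. We keep the model and the learning protocol of \cite{NZ}, and we drop the regularity assumption on $G$ and the concentration assumption on $M$. Our contributions are as follows.
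\medskip\\
\textbf{An instance-dependent regret bound:} We show that the performance gap is controlled by the $L^2$ error in the step response $\lambda+\int_0^\cdot G$, so the ill-posed recovery of $G$ is never needed. The step response can be estimated without bias by deconvolving the agent's own trades. Our first algorithm perturbs the greedy strategy so as to balance the size of the perturbation against the variance of this deconvolution. Its regret is bounded by the value of the same trade-off at the unknown optimal strategy (Theorem \ref{thm:oracle}), which is at most of order $\sqrt N$. The joint choice of an action and an unbiased estimator is an idea from exploration by optimisation \cite{LS}; see \cite{CHB} for regret minimisation as experiment design. Our estimator rests on a B\'ezout identity, as in multichannel deconvolution \cite{CW}.
\medskip\\
\textbf{A continuum of regret rates:} If the optimal speed starts like $t^\beta$, the same algorithm has expected regret of order at most
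\[
\log N\quad(\beta<\tfrac12),\qquad \log^2N\quad(\beta=\tfrac12),\qquad N^{\frac12-\frac1{4\beta}}\quad(\beta>\tfrac12),
\]
without knowing $\beta$ (Corollary \ref{cor:rates}). The polynomial rates are locally minimax optimal (Theorem \ref{thm:poly}). For instance, the rate at an Almgren--Chriss model with a critical drift is $N^{1/4}$. By contrast, for finite-dimensional linear-quadratic regulators Liu \cite{Liu1} proves a local dichotomy between $\log N$ and $\sqrt N$. Other polynomial exponents, all rational, arise in \cite{Liu2} for minimax regret over fixed finite-dimensional families. Ours come from the ill-posedness of an infinite-dimensional deconvolution, and they fill the interval $(0,1/2)$.
\medskip\\
\textbf{The exact constant:} Suppose that the noise is Brownian and that the optimal initial speed is non-zero with positive probability. For general random signals we construct an algorithm with expected regret $(c+o(1))\log N$, and we prove that $c$ cannot be lowered (Theorem \ref{thm:const}). This is a non-parametric counterpart of the efficiency results of Lai \cite{Lai} and Lai and Wei \cite{LW}. The algorithm uses a one-step estimator in the sense of Le Cam (see \cite{vdV}). Both of our lower bounds use the van Trees inequality \cite{GL}, together with the principle of Ziemann and Sandberg \cite{ZS} that small regret limits the Fisher information.

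\paragraph{Organisation of the paper:} Section \ref{sec:main} formulates the problem and states the results, and Section \ref{sec:ex} works out examples. Section \ref{sec:gap} bounds the performance gap. The upper bounds are proved in Sections \ref{sec:upper} and \ref{sec:eff}, and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:reg} proves a regularity property of optimal strategies.

\section{Problem formulation and main results}\label{sec:main}

\subsection{Episodic liquidation with unknown price impact}

\paragraph{The control problem.}
Fix a horizon $T>0$, an inventory $q>0$ and penalties $\phi,\varrho\ge0$. The signal $A$ is c\`adl\`ag, $A_0$ is integrable, and the total variation of $A$ is square integrable. Let $(\cF_t)$ be the usual augmentation of the filtration of $A$. The noise $M$ is a c\`adl\`ag martingale, independent of $A$, with $\E M_0=0$ and $\E M_T^2<\infty$.

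We write $L^2=L^2([0,T])$, with norm $\nl\cdot$, and $\cH=L^2(\Omega\times[0,T],\cF_T\otimes\mathcal B)$. The admissible strategies form the subspace $\cA\subset\cH$ of progressively measurable processes. The orthogonal projection onto $\cA$ is $(\Pi v)_t=\E[v_t|\cF_t]$. For $f\in L^2$ we put $(\bff u)(t)=(f*u)(t)=\int_0^tf(t-s)u_s\,ds$, and $\bff^*$ is the adjoint operator. We denote integration from $0$ by $\I$ and the time derivative by $\partial$. For $\theta=(\lambda,G)$ let $H_\theta=\lambda+\bG$.

\begin{definition}[Admissible parameters]
Given a known constant $L>1$, let $\Xi$ be the set of $\theta\in\mathbb R\times L^2$ such that
\[
L^{-1}\le\lambda\le L,\qquad \nl G\le L,\qquad \inf_{\nl f=1}\langle f,H_\theta f\rangle\ge(2L)^{-1}.
\]
We call $\theta$ \emph{interior} if all these inequalities are strict.
\end{definition}

The true parameter in \cite{NZ} has a non-negative definite kernel and satisfies the first two conditions strictly. It is therefore interior. With $Q=q-\I u$ and $S$ as in \eqref{eq:price}, the agent maximises
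\[
J^\theta(u)=\E\Big[\int_0^TS_tu_t\,dt+Q_T(A_T+M_T)-\phi\int_0^TQ_t^2\,dt-\varrho Q_T^2\Big],\qquad u\in\cA .
\]
Expanding gives $J^\theta(u)=J^\theta(0)+\langle b,u\rangle_\cH-\frac12\langle u,D_\theta u\rangle_\cH$, where
\begin{gather*}
b_t=\E[A_t-A_T|\cF_t]+2\phi q(T-t)+2\varrho q,\qquad D_\theta=\Pi(H_\theta+H_\theta^*+\mathbf C),\\
(\mathbf Cu)(t)=\int_0^T\big(2\phi(T-t\vee s)+2\varrho\big)u_s\,ds .
\end{gather*}
The operator $\mathbf C$ is non-negative, so $L^{-1}\le D_\theta\le C$ on $\cA$ for $\theta\in\Xi$. Hence the optimal strategy is $u^\theta=D_\theta^{-1}b$, and
\begin{equation}\label{eq:gap}
J^\theta(u^\theta)-J^\theta(u)=\tfrac12\langle u-u^\theta,D_\theta(u-u^\theta)\rangle_\cH .
\end{equation}
We always use the c\`adl\`ag version of $u^\theta$ given by Proposition \ref{prop:reg}. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $T,q,\phi,\varrho,L$ and on the laws of $A$ and $M$.

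\paragraph{The learning problem.}
Let $(A^n,M^n)_{n\ge1}$ be independent copies of $(A,M)$. As in \cite{NZ}, the agent knows the law of $A$ but not $\theta$. An \emph{algorithm} selects $u^n\in\cA$ as a measurable function of the observations from the episodes before $n$. The agent trades $u^n$ along the signal $A^n$ and observes $A^n$ and the price $S^n$. She thus knows
\[
Y^n=A^n-S^n=H_\theta u^n-M^n .
\]
The regret is $R(N)=\sum_{n\le N}\big(J^\theta(u^\theta)-J^\theta(u^n)\big)$. We write $\E_\theta$ for expectation when the true parameter is $\theta$.

\subsection{A deconvolution estimator and its variance}

Define the \emph{step response} $\Lambda_\theta=H_\theta1=\lambda+\I G$. The map $\theta\mapsto\Lambda_\theta$ is linear and injective, and $\Lambda(\Xi)$ is a compact convex subset of $L^2$. The next result sharpens \cite[Theorem 2.16]{NZ}, where the error is measured by $|\lambda-\lambda'|+\nl{G-G'}$. It is proved in Section \ref{sec:gap}.

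\begin{proposition}\label{prop:gap}
For all $\theta,\theta'\in\Xi$ we have $\nh{u^\theta-u^{\theta'}}\le C\nl{\Lambda_\theta-\Lambda_{\theta'}}$. Consequently, $J^\theta(u^\theta)-J^\theta(u^{\theta'})\le C\nl{\Lambda_\theta-\Lambda_{\theta'}}^2$.
\end{proposition}

We estimate $\Lambda_\theta$ from pairs of episodes.

\begin{definition}[Probes]
A \emph{probe} $p$ consists of strategies $w^1,w^2\in\cA$ and filters $g^1,g^2\in\cH$ such that each $g^i*w^i$ has absolutely continuous paths, $f^i:=\partial(g^i*w^i)\in\cH$, and
\begin{equation}\label{eq:bezout}
\E[f^1+f^2]\equiv1 .
\end{equation}
For $u\in\cA$ we set
\[
V(p)=\sum_{i=1}^2\big(\nh{g^i}^2+\nh{f^i}^2\big),\qquad \dd(p,u)=\sum_{i=1}^2\nh{w^i-u}^2 .
\]
\end{definition}

To \emph{run} a probe, the agent trades $w^1$ and $w^2$ in two consecutive episodes, with observations $Y^{(1)}$ and $Y^{(2)}$. She then computes
\[
\xi=\partial(g^1*Y^{(1)})+\partial(g^2*Y^{(2)}),
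\]
where each filter is evaluated along the signal of its own episode.

\begin{lemma}\label{lem:var}
For every probe and every $\theta\in\Xi$, $\E_\theta\xi=\Lambda_\theta$ and $\E_\theta\nl{\xi-\Lambda_\theta}^2\le CV(p)$.
\end{lemma}

The price of learning near a strategy $u$ is measured by
\begin{equation}\label{eq:Psi}
\Psi_n(u)=\inf_p\Big\{\dd(p,u)+\frac{V(p)}n\Big\},\qquad n\in(0,\infty).
\end{equation}
This function does not involve the unknown parameter.

\subsection{A phase-based algorithm and its regret rates}

\paragraph{Algorithm 1.} The inputs are $\kappa\ge1$, non-decreasing positive integers $(\ell_j)$ and any $\hat\theta_1\in\Xi$. Phase $j=1,2,\dots$ has three steps.
\begin{enumerate}
\item Put $\hat u_j=u^{\hat\theta_j}$. Choose a probe $p_j$ with $\dd(p_j,\hat u_j)+\kappa2^{-j}V(p_j)\le2\Psi_{2^j/\kappa}(\hat u_j)$.
\item Run $p_j$ in $\ell_j$ blocks of $2^j$ runs each, and average $\xi$ over each block.
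\item Keep a block average that is the centre of a smallest closed ball containing more than half of the block averages. Let $\Lambda_{\hat\theta_{j+1}}$ be its $L^2$ projection onto $\Lambda(\Xi)$.
\end{enumerate}
By \eqref{eq:bezout}, $V\ge T/2$, so $\Psi_n>0$. The triples $(w^i,g^i,f^i)$ range over a separable space. Step 1 can therefore be made measurable by taking the first suitable probe from a countable dense list. Step 3 is the median-of-means rule of Nemirovski and Yudin (see \cite{HS}).

\begin{theorem}\label{thm:oracle}
There is $\kappa_0$, depending only on $T,q,\phi,\varrho,L$ and the laws of $A$ and $M$, with the following property. For each $\kappa\ge\kappa_0$ there is $C$ such that, for all $\theta\in\Xi$:
\begin{enumerate}
\item[(1)] If $\ell_j\equiv1$, then $\E_\theta R(N)\le C\sum_{n\le N}\Psi_n(u^\theta)$ for all $N$.
\item[(2)] If $\eta\in(0,1)$ and $\ell_j=\lceil8\log(2j^2/\eta)\rceil$, then with probability at least $1-\eta$,
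\[
R(N)\le C\log\big(\eta^{-1}\log(N+3)\big)\sum_{n\le N}\Psi_n(u^\theta)\qquad\text{for all }N .
\]
\end{enumerate}
\end{theorem}

The size of $\Psi_n(u^\theta)$ depends on the behaviour of $u^\theta$ near time zero.

\begin{definition}\label{def:order}
A strategy $u$ \emph{starts at order} $\beta\ge0$ if there are a bounded $\cF_T$-measurable $z$ and a finite signed measure $\nu$ on $[0,T]$ with $\nu(\{0\})\ne0$ such that
\[
\E[zu_t]=\int_{[0,t]}(t-s)^\beta\,\nu(ds),\qquad t\in[0,T]\qquad(0^0:=1).
\]
\end{definition}

The basic example is $u_t=t^\beta$. If $\PP(u^\theta_0\ne0)>0$, then $u^\theta$ starts at order $0$: take $z=\operatorname{sgn}u_0^\theta$ and use Proposition \ref{prop:reg}.

\begin{corollary}\label{cor:rates}
Let $N\ge2$. The sum $\sum_{n\le N}\Psi_n(u^\theta)$ in Theorem \ref{thm:oracle} is at most $C\sqrt N$, uniformly over $\theta\in\Xi$. If $u^\theta$ starts at order $\beta$, then it is at most
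\[
C\log N\ \text{ if }\beta<\tfrac12,\qquad C\log^2N\ \text{ if }\beta=\tfrac12,\qquad CN^{\frac12-\frac1{4\beta}}\ \text{ if }\beta>\tfrac12,
\]
where $C$ now also depends on $\beta,z,\nu$.
\end{corollary}

\begin{remark}
The hypotheses of \cite[Corollary 2.21]{NZ} imply ours, so Theorem \ref{thm:oracle}(2) improves that result in every case that it covers. There is no conflict with the slower estimation rates in \cite[Theorem 2.10]{NZ}, which concern $G$ and not $\Lambda_\theta$.
\end{remark}

The remaining results require a specific noise.

\begin{assumption}\label{ass:BM}
$M=M_0+\sigma W$, where $\sigma>0$ and $W$ is a Brownian motion independent of $M_0$.
\end{assumption}

For a reference parameter $\theta^\star$ we abbreviate $u^\star=u^{\theta^\star}$, $\Lambda_\star=\Lambda_{\theta^\star}$ and $D_\star=D_{\theta^\star}$. In statements about $\theta^\star$, constants may depend on it.

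\begin{theorem}\label{thm:poly}
Let Assumption \ref{ass:BM} hold, let $A$ be deterministic and let $\theta^\star$ be interior. Suppose that $u^\star$ starts at order $\beta>1/2$ and that $u^\star_T\neq0$. Put
\[
r_N=N^{\frac12-\frac1{4\beta}},\qquad \mathcal U_N=\{\theta\in\Xi:\nl{\Lambda_\theta-\Lambda_\star}^2\le r_N/N\}.
\]
Then for all large $N$, every algorithm satisfies $\sup_{\theta\in\mathcal U_N}\E_\theta R(N)\ge c\,r_N$. Algorithm 1, with $\kappa\ge\kappa_0$ and $\ell_j\equiv1$, satisfies $\sup_{\theta\in\mathcal U_N}\E_\theta R(N)\le Cr_N$.
\end{theorem}

The lower bound applies even to algorithms that know $\theta^\star$ and $N$. Algorithm 1 uses neither.

\subsection{The exact constant in the logarithmic regime}

For a strategy $u$ define operators on $L^2$ by
\begin{equation}\label{eq:XB}
X_uf=\partial(f*u)\in\cH,\qquad B_uf=\Pi\,\partial(\bff-\bff^*)u\in\cA,\qquad F_u=X_u^*X_u .
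\end{equation}
They are bounded when $u=u^\theta$, as shown in Section \ref{sec:gap}. The operator $\sigma^{-2}F_u$ is the Fisher information about $G$ in one episode, and $B_u$ describes how the marginal cost of $u$ depends on the step response. Let $\mathbb B_r=\{\theta\in\Xi:|\lambda-\lambda^\star|+\nl{G-G^\star}\le r\}$.

\begin{theorem}\label{thm:const}
Let Assumption \ref{ass:BM} hold, let $\theta^\star$ be interior, and suppose that $\PP(u_0^\star\neq0)>0$. Then $F_{u^\star}$ has a bounded inverse and
\begin{equation}\label{eq:cstar}
c^\star:=\frac{\sigma^2}2\,\big\|D_\star^{-1/2}B_{u^\star}\I\,F_{u^\star}^{-1/2}\big\|_{\rm HS}^2\in(0,\infty).
\end{equation}
\begin{enumerate}
\item[(1)] Algorithm 2 of Section \ref{sec:eff}, which uses none of $\theta^\star$, $\sigma$ and $N$, satisfies
\[
\lim_{r\downarrow0}\ \limsup_{N\to\infty}\ \sup_{\theta\in\mathbb B_r}\Big|\frac{\E_\theta R(N)}{\log N}-c^\star\Big|=0 .
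\]
In particular, $\E_{\theta^\star}R(N)=(c^\star+o(1))\log N$.
\item[(2)] For every $r>0$,
\[
\liminf_{N\to\infty}\ \inf_{\rm algorithms}\ \sup_{\theta\in\mathbb B_r}\frac{\E_\theta R(N)}{\log N}\ge c^\star .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $0<\beta\le1/2$ we prove upper bounds only. The lower bounds are taken over $\Xi$; Remark \ref{rem:psd} gives cases in which they hold among non-negative definite kernels. Both algorithms involve infinite-dimensional computations, and we make no claim about their numerical cost.
\end{remark}

\section{Explicit examples}\label{sec:ex}

Assumption \ref{ass:BM} is in force in this section.

\begin{example}[Almgren--Chriss model with drift]
Let $G^\star\equiv\gamma\ge0$, $\phi=0$, $\varrho>0$ and $A_t=\mu t$, and write $\lambda=\lambda^\star$ and $a=\gamma+2\varrho$. The agent does not know that the kernel is constant. Here $D_\star u=2\lambda u+a\int_0^Tu$. Hence $u^\star_t=u_0^\star+\mu t/(2\lambda)$, and $u_0^\star=0$ exactly when
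\[
\mu=\mu_c:=\frac{8\lambda\varrho q}{T(4\lambda+aT)} .
\]
At $\mu=\mu_c$ we have $\beta=1$, so the optimal regret is of order $N^{1/4}$ by Theorem \ref{thm:poly}. For every other drift Theorem \ref{thm:const} applies.

If $\mu=0$, then $u^\star$ is a constant $\bar u>0$, $F_{u^\star}=\bar u^2$ and $B_{u^\star}f=\bar u\,(f+f(T-\cdot))$. Thus $c^\star=\frac{\sigma^2}2\E\langle Z,D_\star^{-1}Z\rangle$ with $Z_t=W_t+W_{T-t}$. We have
\[
D_\star^{-1}f=\frac1{2\lambda}\Big(f-\frac a{2\lambda+aT}\int_0^Tf\Big),\qquad \E\nl Z^2=\frac{3T^2}2,\qquad \E\Big(\int_0^TZ\Big)^2=\frac{4T^3}3 .
\]
Therefore
\[
c^\star=\frac{\sigma^2T^2}{24\lambda}\cdot\frac{18\lambda+aT}{2\lambda+aT},
\]
which does not depend on the size $q$ of the order.
\end{example}

\begin{example}[Every exponent occurs]\label{ex:all}
Let $\theta^\star$ be interior with $G^\star\ge0$, and let $\varrho>0$ and $\beta>1/2$. Put $u_t=kt^\beta$, where $k>0$ is determined by $(D_\star u)(T)=2\varrho q$. Consider the deterministic signal
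\[
A_t=(D_\star u)(t)-2\phi q(T-t)-2\varrho q .
\]
It is absolutely continuous by Lemma \ref{lem:conv}, and $A_T=0$. Hence $b=D_\star u$ and $u^\star=u$, so Theorem \ref{thm:poly} applies. Every exponent in $(0,1/2)$ is thus attained, however smooth $G^\star$ is. In particular, the exponent $1/2$ in Corollary \ref{cor:rates} cannot be lowered.
\end{example}

\section{Bound on the performance gap}\label{sec:gap}

Let $\cS$ be the space of processes $u=\mm+a$, where $\mm$ is a c\`adl\`ag $(\cF_t)$-martingale and $a$ is adapted, c\`adl\`ag and of finite variation, for which
\[
\ns u=\inf\Big\{\|\mm_T\|_{L^2(\Omega)}+\Big\||a_0|+\int_{(0,T]}|da|\Big\|_{L^2(\Omega)}\Big\}<\infty .
\]
The infimum is over all such decompositions. Note that $b\in\cS$.

\begin{lemma}\label{lem:conv}
For $u\in\cS$ and $f\in L^2$, the processes $\bff u$ and $\bff^*u$ have absolutely continuous paths, with
\begin{equation}\label{eq:der}
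\partial\bff u(t)=f(t)u_0+\int_{(0,t]}f(t-s)\,du_s,\qquad \partial\bff^*u(t)=-f(T-t)u_T+\int_{(t,T]}f(s-t)\,du_s .
\end{equation}
Moreover, $\nh{\partial\bff u}\le\nl f\ns u$ and $\nh{\partial\bff^*u}\le2\nl f\ns u$.
\end{lemma}

\begin{proof}
Integration by parts gives
\[
\bff u(t)=(\I f)(t)u_0+\int_{(0,t]}(\I f)(t-s)\,du_s,\qquad \bff^*u(t)=(\I f)(T-t)u_T-\int_{(t,T]}(\I f)(s-t)\,du_s .
\]
The stochastic Fubini theorem then yields \eqref{eq:der}. For the bounds, apply It\^o's isometry and Fubini's theorem to the martingale part, and Young's inequality to the finite variation part.
\end{proof}

Thus $\|X_u\|\le\ns u$ and $\|B_u\|\le3\ns u$. The proof of the next proposition is postponed to Section \ref{sec:reg}.

\begin{proposition}\label{prop:reg}
For $\theta\in\Xi$ we have $u^\theta=b/(2\lambda)+\mm^\theta+\I y^\theta$, where $\mm^\theta$ is a martingale, $y^\theta\in\cA$, and $\E(\mm_T^\theta)^2+\nh{y^\theta}^2\le C$. In particular, $\sup_{\theta\in\Xi}\ns{u^\theta}<\infty$.
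\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
For $f=\Lambda_\theta$ we have $H_\theta u=\partial\bff u$ and $H_\theta^*u=-\partial\bff^*u$. Hence $(D_\theta-D_{\theta'})u=B_u(\Lambda_\theta-\Lambda_{\theta'})$. Since $D_\theta u^\theta=D_{\theta'}u^{\theta'}$, it follows that
\begin{equation}\label{eq:resolvent}
u^\theta-u^{\theta'}=-D_\theta^{-1}B_{u^{\theta'}}(\Lambda_\theta-\Lambda_{\theta'}).
\end{equation}
Now use Lemma \ref{lem:conv}, Proposition \ref{prop:reg} and \eqref{eq:gap}.
\end{proof}

\section{Proofs of Theorem \ref{thm:oracle} and Corollary \ref{cor:rates}}\label{sec:upper}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Convolutions commute, so $g^i*H_\theta w^i=H_\theta\I f^i=\I H_\theta f^i$. By \eqref{eq:bezout},
\[
\xi-\Lambda_\theta=\sum_{i=1}^2H_\theta(f^i-\E f^i)-\sum_{i=1}^2\partial(g^i*M^{(i)}),
\]
where $M^{(i)}$ is the noise of the $i$-th episode of the run. Condition on the signals and argue as in Lemma \ref{lem:conv}. This shows that $\partial(g^i*M^{(i)})$ is conditionally centred, and that the second moment of its norm is at most $\nh{g^i}^2\,\E M_T^2$. The claim follows because $\|H_\theta\|\le C$.
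\end{proof}

Definition \eqref{eq:Psi} implies, for $n\le n'$ and $u,u'\in\cA$,
\begin{equation}\label{eq:Psiprop}
\Psi_{n'}(u)\le\Psi_n(u)\le\frac{n'}n\Psi_{n'}(u),\qquad \Psi_n(u')\le2\Psi_n(u)+4\nh{u-u'}^2 .
\end{equation}
The last inequality is what allows the probe to be designed around an estimated strategy.

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Put $e_j=\nh{\hat u_j-u^\theta}^2$ and $s_j=\Psi_{2^j/\kappa}(u^\theta)$. Given the past, the block averages of phase $j$ are independent. By Lemma \ref{lem:var}, each has mean squared error at most $v_j^2:=C2^{-j}V(p_j)$.

We start with (2). Each block average is within $2v_j$ of $\Lambda_\theta$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\ell_j/8}\le\eta/(2j^2)$. In that case the selected ball has radius at most $4v_j$ and contains one of these averages, so its centre is within $6v_j$ of $\Lambda_\theta$. The projection does not increase this distance. By Proposition \ref{prop:gap}, Step 1 and \eqref{eq:Psiprop}, with probability at least $1-\eta$ we have for all $j$
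\[
e_{j+1}\le C_12^{-j}V(p_j)\le\frac{2C_1}\kappa\Psi_{2^j/\kappa}(\hat u_j)\le\frac{2C_1}\kappa(2s_j+4e_j),
\]
where $C_1\geq1$ does not depend on $\kappa$. Take $\kappa_0=32C_1$. Then $e_{j+1}\le s_j/8+e_j/4$.

Since $e_1\le C$ and $s_1\ge T/4$, we have $e_1\le C_2s_1$ for a constant $C_2\ge1$. If $e_j\le C_2s_j$, then $s_j\le2s_{j+1}$ gives
\[
e_{j+1}\le\big(\tfrac14+\tfrac12C_2\big)s_{j+1}\le C_2s_{j+1}.
\]
Hence $e_j\le C_2s_j$ for all $j$. By \eqref{eq:gap}, the regret of each episode in phase $j$ is at most
\[
C\big(\dd(p_j,\hat u_j)+e_j\big)\le C(s_j+e_j)\le Cs_j .
\]
The index $n$ of such an episode satisfies $2^{j+1}-3\le n\le4\ell_j2^j$. The upper bound on $n$ and \eqref{eq:Psiprop} give $s_j\le4\kappa\ell_j\Psi_n(u^\theta)$. The lower bound on $n$ gives $\ell_j\le C\log(\eta^{-1}\log(n+3))$. Summing over $n$ proves (2).

For (1) there is a single block, and the conditional expectation of $e_{j+1}$ is at most $C_12^{-j}V(p_j)$. The same argument applies with $\E_\theta e_j$ in place of $e_j$.
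\end{proof}

We next recall how to invert a measure. Let $\nu$ be a finite signed measure on $[0,T]$ with $\nu_0:=\nu(\{0\})\ne0$. Choose $\gamma>0$ such that $\int_{(0,T]}e^{-\gamma t}|\nu|(dt)\le|\nu_0|/2$. The norm $\int e^{-\gamma t}|\nu|(dt)$ is submultiplicative for convolution. A Neumann series therefore gives a convolution inverse $\nu^{-1}$ on $[0,T]$, with
\begin{equation}\label{eq:inverse}
\|\nu^{-1}\|_{\rm TV}\le2e^{\gamma T}/|\nu_0| .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
Write $u=u^\theta$ and let $n\ge1$. Take $\eps=n^{-1/4}$, $w^{1,2}=u\pm\eps$ and $g^{1,2}\equiv\pm1/(2\eps)$. Then $f^{1,2}=\pm(u\pm\eps)/(2\eps)$, so this is a probe with $V\le C\eps^{-2}$ and $\dd=2T\eps^2$. Hence $\Psi_n(u)\le Cn^{-1/2}$, which proves the first claim.

Suppose now that $u$ starts at order $\beta$. We deconvolve the low frequencies with $u$, and the high frequencies with a short burst of trading at time zero. Put
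\[
\beta'=\max\{\beta,\tfrac12\},\qquad K=n^{1/(4\beta')},\qquad \eps=K^{-\beta'},\qquad v(t)=\eps e^{-Kt}.
\]
Fix an integer $j\ge\beta+1$. There is a polynomial $P$ such that
\begin{equation}\label{eq:poly}
(1-x)^j(1+jx)+x^2P(x)=1 .
\end{equation}
For $\operatorname{Re}s\ge1$ let $x=s/(s+K)$, so that $|x|\le1$ and $1-x=K/(s+K)$. By the Paley--Wiener theorem there are real functions $h_0,h_1$ on $[0,\infty)$ with Laplace transforms
\[
\hat h_0(s)=s^{\beta-1}(1-x)^j(1+jx),\qquad \hat h_1(s)=\frac{P(x)}{\eps(s+K)} .
\]
Plancherel's identity on the line $\operatorname{Re}s=1$ bounds their norms on $[0,T]$:
\begin{equation}\label{eq:h}
\nl{h_0}^2\le C\int_0^K(1+\omega)^{2\beta-2}\,d\omega+CK^{2\beta-1},\qquad \nl{h_1}^2\le\frac C{\eps^2K}=CK^{2\beta'-1}.
\end{equation}
Let $g_0=\nu^{-1}*h_0/\Gamma(\beta+1)$. On $[0,T]$ we have
\[
g_0*\E[zu]+h_1*v=\frac{h_0*t^\beta}{\Gamma(\beta+1)}+h_1*v .
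\]
By \eqref{eq:poly}, the right-hand side has Laplace transform $s^{-2}$, so it equals $t$. Define
\[
w^{1,2}=u\pm v,\qquad g^{1,2}=\tfrac12(zg_0\pm h_1).
\]
Then $g^1*w^1+g^2*w^2=z\,g_0*u+h_1*v$, whose expectation is $t$. Moreover, $z$ is bounded and $\ns{w^i}\le C$. By Lemma \ref{lem:conv} we have a probe, with
\[
V\le C(\nl{h_0}^2+\nl{h_1}^2),\qquad \dd\le\eps^2/K=K^{2\beta'-1}/n .
\]
By \eqref{eq:h}, $n\Psi_n(u)$ is at most $C$, $C(1+\log n)$ or $Cn^{1/2-1/(4\beta)}$ when $\beta<1/2$, $\beta=1/2$ or $\beta>1/2$, respectively. It remains to sum over $n$.
\end{proof}

\section{Analysis of an efficient estimator}\label{sec:eff}

This section proves \eqref{eq:cstar} and Theorem \ref{thm:const}(1), under the hypotheses of that theorem.

\subsection{Construction of Algorithm 2}

Let $w\in\cS$ with $\PP(w_0\ne0)>0$. Put $z_w=\operatorname{sgn}w_0$ and define a measure by $\nu_w([0,t])=\E[z_ww_t]$. It has the atom $\E|w_0|$ at zero, so it is invertible. Let $\tau(w)=\max\{1,\|\nu_w^{-1}\|_{\rm TV}\}$, and set $\tau(w)=\infty$ if $w_0=0$ almost surely. The operator
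\[
U_wv=\nu_w^{-1}*\E[z_wv],\qquad v\in\cH,
\]
satisfies $\|U_w\|\le\tau(w)$ and $U_wX_w=\mathrm{id}$. Hence $F_w\ge\tau(w)^{-2}$.

The operator $\I$ is Hilbert--Schmidt, so $c^\star<\infty$. Also $c^\star>0$, because $\I F_{u^\star}^{-1/2}$ has dense range and $B_{u^\star}1=2u^\star\ne0$. This proves \eqref{eq:cstar}. Define $\cE_w=\I F_w^{-1}X_w^*:\cH\to L^2$ and $\cE_\star=\cE_{u^\star}$. Then
\begin{equation}\label{eq:E}
\cE_wX_w=\I,\qquad \cE_w\cE_w^*=\I F_w^{-1}\I^*,\qquad \hs{\cE_w}\le C\tau(w).
\end{equation}

A Hilbert--Schmidt operator $\cE:\cH\to L^2$ can be applied to the increments of a path $\mathcal Y$ observed in one episode. For an orthonormal basis $(e_i)$ of $L^2$, put
\[
\cE[d\mathcal Y]=\sum_ie_i\int_0^T(\cE^*e_i)(t)\,d\mathcal Y_t ,
\]
where $\cE^*e_i\in\cH$ is evaluated along the signal of that episode. For $v\in\cH$, the variable $\cE[v\,dt]$ has mean $\cE v$. Since $W$ is independent of $A$, the variable $\cE[dW]$ is centred with covariance $\cE\cE^*$.

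The variable $\cE_w[v\,dt]$ need not be square integrable, because the signal has only two moments. We therefore truncate $\cE_w$ and remove the resulting bias with $U_w$. Fix an orthonormal basis $(\varphi_i)$ of $\cH$ whose elements are products of a bounded random variable and a function in $C_c^\infty(0,T)$. Choose integers $k_n\ge0$ with $k_n\to\infty$ and
\begin{equation}\label{eq:kn}
\sum_{i\le k_n}\operatorname*{ess\,sup}_\Omega\nl{\partial\varphi_i}^2\le n^{1/8}.
\end{equation}
Let $P_n$ be the orthogonal projection onto the span of $\varphi_1,\dots,\varphi_{k_n}$.

\paragraph{Algorithm 2.} In a preliminary episode, trade $u=1_{[T/2,T]}$. As $M$ and $G*u$ are continuous, the jump of $Y$ at $T/2$ reveals $\lambda$. Let $\Xi_\lambda$ be the corresponding slice of $\Xi$, and put $\bar\xi_0=0$. For $n=1,2,\dots$ do the following.
\begin{enumerate}
\item Let $\hat\Lambda_n=\Lambda_{\hat\theta_n}$ be the projection of $\bar\xi_{n-1}$ onto $\Lambda(\Xi_\lambda)$, and let $\hat u_n=u^{\hat\theta_n}$.
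\item Trade $w_n=\hat u_n$ if $\tau(\hat u_n)\le n^{1/16}$. Otherwise trade $w_n\equiv1$.
\item Put $\mathcal R_n=\cE_{w_n}(\mathrm{id}-P_n)X_{w_n}$ and $\tilde\cE_n=\cE_{w_n}P_n+\mathcal R_nU_{w_n}$. Compute
\[
\xi_n=\hat\Lambda_n+\tilde\cE_n\big[d(Y^n-H_{\hat\theta_n}w_n)\big],\qquad \bar\xi_n=\frac1n\sum_{m\le n}\xi_m .
\]
\end{enumerate}
The preliminary episode changes the regret by a bounded amount, and we ignore it. Note that $\ns{w_n}\le C$ and $\tau_n:=\tau(w_n)\le n^{1/16}$.

\subsection{Asymptotic linearity}

\begin{lemma}\label{lem:cont}
If $\theta\in\Xi$ and $\nl{\Lambda_\theta-\Lambda_\star}\to0$, then $\limsup\tau(u^\theta)<\infty$ and $\hs{\cE_{u^\theta}-\cE_\star}\to0$.
\end{lemma}

\begin{proof}
The set $\Lambda(\Xi)$ is bounded in $H^1$, so $\lambda\to\lambda^\star$. By Proposition \ref{prop:gap}, $u^\theta\to u^\star$ in $\cH$. Hence $\mm+\I y\to0$ in $\cH$, where $\mm=\mm^\theta-\mm^{\theta^\star}$ and $y=y^\theta-y^{\theta^\star}$. Since $\mm_0=\E[h^{-1}\int_0^h\mm_t\,dt\,|\,\cF_0]$ and $\nh y\le C$, we have
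\[
\|\mm_0\|_{L^2(\Omega)}\le h^{-1/2}\nh{\mm+\I y}+Ch^{1/2},\qquad h\in(0,T].
\]
Therefore $u_0^\theta\to u_0^\star$ in $L^2(\Omega)$, and $\E|u_0^\theta|$ is eventually bounded away from zero.

The variable $z_{u^\theta}$ is $\cF_0$-measurable, so martingale increments do not contribute to $\nu_{u^\theta}$. On $(0,T]$ this gives $|\nu_{u^\theta}|(dt)\le C(\E|dA_t|+dt)+\E|y_t^\theta|\,dt$. Thus $\int_{(0,T]}e^{-\gamma t}|\nu_{u^\theta}|(dt)\to0$ as $\gamma\to\infty$, uniformly in $\theta$. The first claim follows from \eqref{eq:inverse}.

For $f\in C_c^\infty(0,T)$ we have $X_wf=f'*w$. For the basis elements we have $(X_w^*\varphi_i)(s)=-\E\int_s^T\partial\varphi_i(t)\,w_{t-s}\,dt$. Both expressions are continuous in $w\in\cH$. As the operators are uniformly bounded, $X_{u^\theta}\to X_{u^\star}$ and $X_{u^\theta}^*\to X_{u^\star}^*$ strongly. So $F_{u^\theta}\to F_{u^\star}$ strongly, and by the first claim the inverses converge strongly as well. Since $\I^*$ is Hilbert--Schmidt, $\cE_{u^\theta}^*=X_{u^\theta}F_{u^\theta}^{-1}\I^*$ converges in Hilbert--Schmidt norm.
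\end{proof}

We run the algorithm for all true parameters $\theta$ on the same sequence $(A^n,M^n)$. By the \emph{joint limit} we mean that $n\to\infty$ and $\theta\to\theta^\star$ in $\mathbb R\times L^2$.

\begin{lemma}\label{lem:lin}
The variables $\eps_n=\xi_n-\Lambda_\theta+\sigma\cE_\star[dW^n]$ are martingale differences. They satisfy $\E_\theta\nl{\eps_n}^2\le Cn^{1/4}$, and $\E_\theta\nl{\eps_n}^2\to0$ in the joint limit.
\end{lemma}

\begin{proof}
Condition on the past. Write $w=w_n$, $\Delta=G-\hat G_n$ and $v=X_w\Delta$, and note that $\I\Delta=\Lambda_\theta-\hat\Lambda_n$. Then
\[
d(Y^n-H_{\hat\theta_n}w)=v\,dt-\sigma\,dW^n .
\]
From \eqref{eq:E} and $U_wX_w=\mathrm{id}$ we get $\tilde\cE_nX_w=\I$. So $\tilde\cE_n[v\,dt]$ has mean $\I\Delta$, and
\[
\eps_n=\big(\tilde\cE_n[v\,dt]-\I\Delta\big)-\sigma(\tilde\cE_n-\cE_\star)[dW^n]
\]
is centred. Put $\gamma_n=\hs{\cE_w(\mathrm{id}-P_n)}\le C\tau_n$. Then $\hs{\mathcal R_n}\le C\gamma_n$ and $\hs{\tilde\cE_n-\cE_w}\le C\tau_n\gamma_n$. Pathwise,
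\[
\tilde\cE_n[v\,dt]=\sum_{i\le k_n}\langle\varphi_i,v\rangle_{L^2}\,\cE_w\varphi_i+\mathcal R_n\big(\nu_w^{-1}*(z_wv)\big).
\]
The norm of the last term has second moment at most $C\tau_n^2\gamma_n^2$. For the sum, integration by parts gives
\[
\langle\varphi_i,v\rangle_{L^2}=-\langle\partial\varphi_i,\Delta*w\rangle_{L^2},\qquad \nh{\Delta*w}=\nh{X_w\I\Delta}\le C\nl{\I\Delta}.
\]
Using \eqref{eq:kn}, we conclude that
\begin{equation}\label{eq:cond}
\E_\theta\big[\nl{\eps_n}^2\,\big|\,\text{past}\big]\le C\Big(\hs{\cE_{w_n}-\cE_\star}^2+\tau_n^2\gamma_n^2+\tau_n^2n^{1/8}\nl{\hat\Lambda_n-\Lambda_\theta}^2\Big).
\end{equation}
Each term on the right is at most $Cn^{1/4}$. By orthogonality of martingale differences,
\[
\E_\theta\nl{\hat\Lambda_n-\Lambda_\theta}^2\le\E_\theta\nl{\bar\xi_{n-1}-\Lambda_\theta}^2\le Cn^{-3/4}.
\]
The last term in \eqref{eq:cond} thus has expectation $O(n^{-1/2})$. The event $\{\nl{\hat\Lambda_n-\Lambda_\theta}>n^{-1/8}\}$ has probability $O(n^{-1/2})$, so it contributes $O(n^{-1/4})$.

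On the complementary event, Lemma \ref{lem:cont} applies uniformly in the joint limit. Eventually $w_n=\hat u_n$ and $\tau_n\le C$, and $\hs{\cE_{w_n}-\cE_\star}\to0$. Finally,
\[
\gamma_n\le\hs{\cE_{w_n}-\cE_\star}+\hs{\cE_\star(\mathrm{id}-P_n)}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}(1)]
Fix a sequence along which the joint limit is taken, and let $h_n=\sqrt n\,(\bar\xi_{n-1}-\Lambda_\theta)$. By Lemma \ref{lem:lin}, $h_n$ differs from $-\sigma n^{-1/2}\sum_{m<n}\cE_\star[dW^m]$ by a term that vanishes in mean square. The summands are independent, identically distributed, centred and square integrable in the Hilbert space $L^2$, so the central limit theorem applies. Hence $h_n$ converges in law to a centred Gaussian variable $\zeta$ with covariance $\sigma^2\I F_{u^\star}^{-1}\I^*$. The second moments converge too, so $\nl{h_n}^2$ is uniformly integrable.

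For $h\in L^2$, let $\theta_n(h)\in\Xi_\lambda$ correspond to the projection of $\Lambda_\theta+h/\sqrt n$ onto $\Lambda(\Xi_\lambda)$. Put $\Phi_n(h)=\sqrt n\,(u^{\theta_n(h)}-u^\theta)$. By Proposition \ref{prop:gap}, the maps $\Phi_n$ have a common Lipschitz constant, and $\Phi_n(0)=0$.

If $h=\I\psi$ with $\psi\in L^2$, then eventually $\theta_n(h)=(\lambda,G+\psi/\sqrt n)$, because $\theta^\star$ is interior. By \eqref{eq:resolvent},
\[
\Phi_n(h)=-D_{\theta_n(h)}^{-1}\Pi(\boldsymbol\psi+\boldsymbol\psi^*)u^\theta\longrightarrow-D_\star^{-1}B_{u^\star}h .
\]
Such $h$ are dense. Therefore $\Phi_n(g_n)\to-D_\star^{-1}B_{u^\star}h$ whenever $g_n\to h$ in $L^2$. Under this condition the extended continuous mapping theorem \cite[Theorem 18.11]{vdV} shows that $\sqrt n\,(\hat u_n-u^\theta)=\Phi_n(h_n)$ converges in law to $-D_\star^{-1}B_{u^\star}\zeta$. By uniform integrability and \eqref{eq:gap},
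\[
n\,\E_\theta\big[J^\theta(u^\theta)-J^\theta(\hat u_n)\big]\longrightarrow\tfrac12\E\langle B_{u^\star}\zeta,D_\star^{-1}B_{u^\star}\zeta\rangle_\cH=c^\star .
\]
By Lemma \ref{lem:cont}, there is $r_0>0$ such that eventually $w_n\ne\hat u_n$ implies $\nl{h_n}>r_0\sqrt n$. By uniform integrability this event has probability $o(1/n)$. The regret of a single episode is bounded, so the same limit holds with $w_n$ in place of $\hat u_n$.

The sequence was arbitrary. So for each $\epsilon>0$ there are $n_0$ and $r$ such that, for $n\ge n_0$ and $\theta\in\mathbb B_r$, the expected regret of episode $n$ is within $\epsilon/n$ of $c^\star/n$. Summing over $n$ completes the proof.
\end{proof}

\section{Proofs of the lower bounds}\label{sec:lower}

Assumption \ref{ass:BM} holds throughout this section. Let $\psi_1,\dots,\psi_K\in C_c^\infty(0,T)$ and $\delta>0$. For $x\in[-\delta,\delta]^K$ put
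\[
\Delta_x=\sum_kx_k\psi_k,\qquad \theta_x=(\lambda^\star,G^\star+\Delta_x),\qquad D_x=D_{\theta_x},\qquad u^x=u^{\theta_x},
\]
and suppose that every $\theta_x$ lies in $\Xi$. By \eqref{eq:resolvent}, $u^x$ is continuously differentiable in $x$, with $\partial_ku^x=-D_x^{-1}B_{u^x}\I\psi_k$.

Draw the $x_k$ independently with density $\delta^{-1}\cos^2(\pi x_k/(2\delta))$. Write $\Eb$ for expectation over both $x$ and the episodes. Fix an algorithm and let $\bar R=\Eb R(N)$. We may assume that $\bar R<\infty$. By \eqref{eq:gap},
\begin{equation}\label{eq:Rbar}
\sum_{n\le N}\Eb\nh{u^n-u^x}^2\le2L\bar R .
\end{equation}
We use the following form of the van Trees inequality \cite{GL}.

\begin{lemma}\label{lem:vT}
Let $(\cdot,\cdot)$ be an inner product on $\cA$ whose norm $\|\cdot\|$ is equivalent to $\nh\cdot$, and let $a_1,\dots,a_K\in\cA$. For $n\le N$,
\[
\Big(\sum_k\Eb(a_k,\partial_ku^x)\Big)^2\le\Eb\|u^n-u^x\|^2\;\sum_{k,l}(a_k,a_l)\Sigma_{kl},
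\]
where $\Sigma_{kl}=\sigma^{-2}\sum_{m<n}\Eb\langle\psi_k'*u^m,\psi_l'*u^m\rangle_\cH+\pi^2\delta^{-2}1_{\{k=l\}}$.
\end{lemma}

\begin{proof}
In episode $m$ the data are equivalent to $A^m$ together with
\[
Y^m-H_{\theta^\star}u^m=-M_0^m+\I(\Delta_x'*u^m)-\sigma W^m .
\]
The strategy $u^m$ is independent of $W^m$. By the Cameron--Martin formula, the first $n-1$ episodes have a likelihood that is smooth in $x$. Its score is $-\sigma^{-1}\sum_{m<n}\int_0^T(\psi_k'*u^m)\,dW^m$, which is centred given $x$ and square integrable by \eqref{eq:Rbar}.

Let $Z_k$ be the sum of this score and the score of the prior. The latter has variance $\pi^2/\delta^2$, so $\Eb Z_kZ_l=\Sigma_{kl}$. The joint density vanishes at $x_k=\pm\delta$, and $u^n$ is a function of the data alone. Integration by parts in $x_k$ gives
\[
\Eb\big[(a_k,u^n-u^x)Z_k\big]=\Eb(a_k,\partial_ku^x).
\]
Sum over $k$ and apply the Cauchy--Schwarz inequality.
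\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}(2)]
The form $\langle f,F_{u^\star}f\rangle$ defines an equivalent norm on $L^2$. Choose a basis $(\psi_k)_{k\ge1}\subset C_c^\infty(0,T)$ that is orthonormal for this form. In Lemma \ref{lem:vT} use $(u,v)=\langle u,D_\star v\rangle_\cH$ and $a_k=-D_\star^{-1}B_{u^\star}\I\psi_k$. Then $t_K:=\sum_{k\le K}\|a_k\|^2$ increases to $2c^\star/\sigma^2$.

Fix $K$ with $t_K>0$, and take $\delta$ so small that all $\theta_x$ lie in $\mathbb B_r$. Constants may now depend on $K$. We have $\sum_k(a_k,\partial_ku^x)\ge t_K-C\delta$. The formula
\[
\mathsf n(w)^2=\sum_{k,l\le K}(a_k,a_l)\langle\psi_k'*w,\psi_l'*w\rangle_\cH
\]
defines a continuous seminorm on $\cA$, with $\mathsf n(u^\star)^2=t_K$. We may assume that $\bar R\le c^\star\log N$, as otherwise there is nothing to prove. Minkowski's inequality and \eqref{eq:Rbar} give
\[
\Big(\sum_{m<n}\Eb\,\mathsf n(u^m)^2\Big)^{1/2}\le\sqrt n\,(\sqrt{t_K}+C\delta)+C\sqrt{\log N}.
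\]
By Lemma \ref{lem:vT}, uniformly over $\log^2N\le n\le N$,
\[
\Eb\|u^n-u^x\|^2\ge\frac{\sigma^2}n\big(t_K-C\delta-o(1)\big)\qquad\text{as }N\to\infty .
\]
Moreover, $D_x\ge(1-C\delta)D_\star$. Summing over $n$ and using \eqref{eq:gap}, we obtain
\[
\bar R\ge\frac{\sigma^2}2\big(t_K-C\delta-o(1)\big)\log N ,
\]
where the error terms do not depend on the algorithm. Let $N\to\infty$, then $\delta\to0$, and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
For $\theta\in\mathcal U_N$, \eqref{eq:Psiprop} and Proposition \ref{prop:gap} give $\Psi_n(u^\theta)\le2\Psi_n(u^\star)+Cr_N/N$. The upper bound therefore follows from Theorem \ref{thm:oracle} and Corollary \ref{cor:rates}.

We turn to the lower bound. Since $A$ is deterministic, $\cA=\cH=L^2$, and we may take $z=1$ in Definition \ref{def:order}. Then $u^\star$ is absolutely continuous and $u_0^\star=0$.

\emph{Step 1: the perturbations.} Let $K=\lceil N^{1/(4\beta)}\rceil$ and $\delta=\eps_0N^{-1/4}$, where $\eps_0>0$ is a small constant. Fix a non-zero $\chi\ge0$ in $C_c^\infty(0,T)$ and an integer $j\ge\beta+1$ with $j\equiv1\pmod4$. We index the $K$ perturbations by $K<k\le2K$:
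\[
e_k(t)=\sqrt{2/T}\cos(k\pi t/T),\qquad \psi_k=K^{-j}\partial^j(\chi e_k).
\]
Put $h_x=\chi\sum_kx_ke_k$, so that $\Delta_x=K^{-j}\partial^jh_x$. Let $|x|$ be the Euclidean norm. Leibniz's rule and orthogonality give $\nl{\partial^ih_x}\le CK^i|x|$ for $i\le j+1$. Hence, for all $x\in\mathbb R^K$,
\begin{equation}\label{eq:Delta}
\nl{\I\Delta_x}\le\frac{C|x|}K,\qquad \nl{\Delta_x}\le C|x|,\qquad \nl{\Delta_x'}\le CK|x| .
\end{equation}
The function $\Delta_x'*t^\beta$ has Laplace transform $\Gamma(\beta+1)K^{-j}s^{j-\beta}\hat h_x(s)$. Plancherel's identity on $\operatorname{Re}s=1$ and H\"older's inequality give
\begin{equation}\label{eq:weak}
\nl{\Delta_x'*u^\star}\le CK^{-j}\nl{h_x}^{\beta/j}\nl{\partial^jh_x}^{1-\beta/j}\le CK^{-\beta}|x| .
\end{equation}
On the support of the prior, $|x|^2\le K\delta^2\to0$ because $\beta>1/2$. Also $\nl{\I\Delta_x}^2\le C\delta^2/K\le C\eps_0^2r_N/N$. So $\theta_x\in\mathcal U_N$ once $\eps_0$ is small and $N$ is large. We now fix $\eps_0$.

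\emph{Step 2: the information.} Convolution with $v\in L^2$ has Hilbert--Schmidt norm at most $\sqrt T\nl v$, and the map $x\mapsto\Delta_x'$ has norm at most $CK$. Hence $\sum_k\nl{\psi_k'*v}^2\le CK^2\nl v^2$. Together with \eqref{eq:weak}, this gives
\[
\sum_k\nl{\psi_k'*u^m}^2\le CK^{1-2\beta}+CK^2\nl{u^m-u^\star}^2 .
\]
By Proposition \ref{prop:gap}, $\nl{u^x-u^\star}^2\le C\delta^2/K$. With \eqref{eq:Rbar} we obtain, for every $n\le N$,
\begin{equation}\label{eq:trace}
\operatorname{tr}\Sigma\le C\big(NK^{1-2\beta}+K^2\bar R+NK\delta^2+K\delta^{-2}\big)\le C\big(K\sqrt N+K^2\bar R\big).
\end{equation}

\emph{Step 3: sensitivity of the optimal strategy.} Take the orthonormal vectors $a_k=e_k(T-\cdot)$. All $o(\cdot)$ terms below refer to $N\to\infty$ and are uniform in $k$ and $x$.

The operator $D_\star-2\lambda^\star$ is compact, $a_k\to0$ weakly, and $\|D_x-D_\star\|=o(1)$. Hence $D_x^{-1}a_k=a_k/(2\lambda^\star)+o(1)$. By \eqref{eq:Delta} and Proposition \ref{prop:gap},
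\[
\nl{(B_{u^x}-B_{u^\star})\I\psi_k}=\nl{(\boldsymbol\psi_k+\boldsymbol\psi_k^*)(u^x-u^\star)}\le C|x|/K=o(1/K).
\]
By \eqref{eq:der}, $B_{u^\star}f=u_T^\star f(T-\cdot)+\mathcal Cf$, where
\[
(\mathcal Cf)(t)=\int_0^tf(t-s)\,\partial u^\star_s\,ds-\int_t^Tf(s-t)\,\partial u_s^\star\,ds .
\]
The norm of $\mathcal C$ is at most $2\|\partial u^\star\|_{L^1}$, and $\mathcal C$ is Hilbert--Schmidt when $\partial u^\star\in L^2$. By approximation $\mathcal C$ is compact, so $\mathcal C^*a_k=o(1)$. Since $\nl{\I\psi_k}\le C/K$, these facts give
\[
\langle a_k,\partial_ku^x\rangle=-\langle D_x^{-1}a_k,B_{u^x}\I\psi_k\rangle=-\frac{u_T^\star}{2\lambda^\star}\langle e_k,\I\psi_k\rangle+o(1/K).
\]
Integrating by parts $j-1$ times, we find for large $N$
\[
\langle e_k,\I\psi_k\rangle=K^{-j}(k\pi/T)^{j-1}\int_0^T\chi e_k^2\ge c/K .
\]
As $u_T^\star\ne0$, it follows that $|\sum_k\Eb\langle a_k,\partial_ku^x\rangle|\ge c$.

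\emph{Step 4: conclusion.} Apply Lemma \ref{lem:vT} with the $L^2$ inner product and sum over $n\le N$. By \eqref{eq:Rbar} and \eqref{eq:trace},
\[
\bar R\ge\frac{cN}{K\sqrt N+K^2\bar R}.
\]
So $y=K\bar R/\sqrt N$ satisfies $y(1+y)\ge c$. Hence $\bar R\ge c\sqrt N/K\ge c\,r_N$.
\end{proof}

\begin{remark}\label{rem:psd}
Let $G^\star(t)=t^{-\alpha}$ with $\alpha\in(0,1/2)$. The Fourier transform of $|t|^{-\alpha}$ is a positive multiple of $|\omega|^{\alpha-1}$. In the last proof, the rapid decay of the Fourier transform of $\chi$ shows that the transform of $\Delta_x(|\cdot|)$ is bounded by
\[
C\delta\min\{1,K/|\omega|\}\le C\delta K^{1-\alpha}|\omega|^{\alpha-1}.
\]
If $\beta>1-\alpha$, then $\delta K^{1-\alpha}\to0$, so all the perturbed kernels are non-negative definite for large $N$. The same is true in the proof of Theorem \ref{thm:const}(2) for small $\delta$. In these cases the lower bounds hold among non-negative definite kernels, as assumed in \cite{NZ}.
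\end{remark}

\section{Proof of Proposition \ref{prop:reg}}\label{sec:reg}

Suppose first that $G\in C^1([0,T])$. We derive bounds that use only
\[
L^{-1}\le\lambda\le L,\qquad \nl G\le2L,\qquad H_\theta+H_\theta^*\ge(2L)^{-1}.
\]
Write $u=u^\theta$, so that $\nh u\le C$, and put $v=-(\bG+\bG^*+\mathbf C)u/(2\lambda)$. The equation $D_\theta u=b$ reads $u=b/(2\lambda)+\Pi v$. By the Cauchy--Schwarz inequality, $\nh v^2+\E v_T^2\le C$.

Since $G\in C^1$, the process $v$ has absolutely continuous paths and $\partial v\in\cH$. Define
\[
y=\Pi\,\partial v,\qquad \mm_t=\E[v_T-(\I y)_T\,|\,\cF_t].
\]
Conditioning the identity $v_t=v_T-\int_t^T\partial v_s\,ds$ on $\cF_t$ gives $\Pi v=\mm+\I y$. Squaring $v_T=\mm_T+(\I y)_T$ gives $\E v_T^2=\E\mm_T^2+2\langle\Pi v,y\rangle_\cH$. Hence
\begin{equation}\label{eq:m}
\E\mm_T^2\le C(1+\nh y).
\end{equation}
Next we use the identities
\[
\partial\mathbf Cu=-2\phi\I u,\qquad \partial(\bG+\bG^*)\I y=(\bG+\bG^*)y-G(T-\cdot)(\I y)_T .
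\]
Substituting $u=b/(2\lambda)+\mm+\I y$ into the definition of $y$, we get
\[
\Pi(H_\theta+H_\theta^*)y=\Pi\Big[G(T-\cdot)(v_T-\mm_T)+2\phi\I u-\partial(\bG+\bG^*)\Big(\frac b{2\lambda}+\mm\Big)\Big].
\]
By Lemma \ref{lem:conv}, the right-hand side has norm at most $C(1+\|\mm_T\|_{L^2(\Omega)})$. Coercivity and \eqref{eq:m} give $\nh y\le C(1+\nh y^{1/2})$. As $\nh y$ is finite, we conclude that $\nh y\le C$, and then $\E\mm_T^2\le C$.

For general $\theta\in\Xi$, choose $G_k\in C^1([0,T])$ with $G_k\to G$ in $L^2$, and let $\theta_k=(\lambda,G_k)$. Then $D_{\theta_k}\to D_\theta$ in operator norm. So the bounds above apply for large $k$, and $u^{\theta_k}\to u^\theta$ in $\cH$. Along a subsequence, the corresponding pairs $(\mm_T,y)$ converge weakly in $L^2(\Omega,\cF_T)\times\cA$. The map $(\mm_T,y)\mapsto\mm+\I y$ is linear and bounded into $\cH$. Hence the representation and the bounds pass to the limit. \qed

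\end{document}
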